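# The Exact Worst-Case Wasserstein Rate of LMC-SPSA under Noisy Function Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

LMC-SPSA is a Langevin sampler that estimates each gradient from two noisy function values. Li and Spall bounded its 2-Wasserstein ($W_2$) error after $N$ iterations, with leading term $O(\delta^{2/3}p\,N^{-1/3})$, where $p$ is the dimension and $\delta$ is the noise level. We determine how far this guarantee can be improved.

Fix the convexity and smoothness constants $m<M$ and a third-derivative bound, and let the initial $W_2$ error be at most $\sqrt p$. Under their noise assumption, the best worst-case error obtainable from $N$ pairs of measurements has exact order $\sqrt p\,\min\{1,\ p/N+(\delta^2/N)^{1/3}\}$. The lower bound covers every deterministic schedule of perturbation sizes, batch sizes, and stepsizes at most $2/(m+M)$. Thus their exponent $1/3$ is optimal for this algorithm, while the noise-dependent oracle complexity falls from $\widetilde O(\delta^2p^3/\epsilon^3)$ to $\Theta(\delta^2p^{3/2}/\epsilon^3)$.

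For independent noise with $q\ge2$ bounded moments we also find the exact order, including a logarithmic factor. For fixed $p$ and $\delta>0$, the rate improves to $N^{-1/2}$ precisely when $q\ge 8/3$.

## 1 Introduction

Langevin Monte Carlo (LMC) is a standard Markov chain method for sampling a density $\pi\propto e^{-f}$ on $\mathbb R^p$. When $f$ comes from a stochastic simulator, its gradient has to be estimated from noisy values. Simultaneous perturbation stochastic approximation (SPSA) [1] does this with two measurements in any dimension. Sun and Spall [2] combined the two methods. Li and Spall [3] extended the analysis to noisy measurements and shrinking schedules, and improved on the accuracy dependence obtained by Roy et al. [4]. These results are upper bounds, so they leave open which costs belong to the algorithm and which to its analysis.

Sharper results are available when the oracle returns gradients. Pedrotti and Whalley [5] proved that LMC with stepsize $h$ has $W_2$ bias $O(h\sqrt p)$. Paulin and Whalley [6] obtained first-order bias for unbiased stochastic gradients with four moments, and Xiong and Rao [7] treated sub-Gaussian gradient errors. Both papers use rare large errors to show that a variance bound does not give first-order bias at a constant stepsize. We use their one-step coupling and their idea of rare large errors.

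These results do not determine the rate of LMC-SPSA. Its estimator is biased, and reducing the bias amplifies the noise. Its error grows with $\|\nabla f\|$, and its mean need not be a gradient field [8]. Moreover, a lower bound on the rate must allow the parameters to change at every iteration.

Our lower bounds concern LMC-SPSA and its batched version, not all samplers. In particular, the rejection-based methods of Chen et al. [9] have better accuracy dependence in total variation.

Under Assumptions A1–A3 below, with fixed constants and initial error at most $\sqrt p$, our contributions are as follows.

- We find the exact worst-case error under the noise model of [3], jointly in $p$, $\delta$ and $N$ (Theorems 2 and 3). No bound on the gradients along the chain is assumed.
- We reduce the contribution of the perturbation size $c$ from $O(c^2p^4)$ in [2] and $O(c^2p^2)$ in [3] to $O(c^2\sqrt p)$, for stepsizes below a constant multiple of $1/p$ (Theorem 1).
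- We find the exact error for independent noise with $q$ bounded moments. For fixed $p$ and $\delta>0$, it has order $N^{-2(q-1)/(q+4)}(\log N)^{-(q-2)/(q+4)}$ when $2\le q<8/3$, and order $N^{-1/2}$ when $q\ge8/3$.
- We prove the lower bounds for all deterministic schedules in the stepsize range of [3], with arbitrary batch sizes. Averaging several perturbations therefore improves the worst-case error by at most a constant factor.

## 2 Preliminaries and Baselines

**Noisy oracle.** A query at $x$ returns $\widehat f(x)$, which is $f(x)$ plus a measurement error. Queries come in pairs, and $\zeta$ denotes the difference between the two errors in a pair. A budget of $N$ pairs means $2N$ function evaluations.

**Notation.** We write $\mathcal L(X)$ for the law of $X$ and $\|X\|_{L_2}=(\mathbb E\|X\|^2)^{1/2}$, with the Frobenius norm for matrices. The vector $\Delta$ is uniform on $\{\pm1\}^p$, and $\Delta_{-j}=\Delta-\Delta_je_j$. We set $R_r=\mathcal L(r\Delta)$. The vector $\xi$ is standard Gaussian.

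**Standard tools.** We use the joint convexity of $W_2^2$ and the following facts.

**(F1)** If $Z_u=Z_0+uV$ with $Z_0,V\in L_2$, then
$$W_2(\mathcal L(Z_0),\mathcal L(Z_t))\le\int_0^t\|\mathbb E[V\mid Z_u]\|_{L_2}\,du .$$
Indeed, $\mathbb E[V\mid Z_u]$ is a velocity field for this curve of laws [10, Theorem 8.3.1].

**(F2)** If $V$ is a function of a random variable $\Theta$ and $\|V\|\le s$, then for any random variable $Z$ and any law $Q$,
$$\mathbb E\|\mathbb E[V\mid Z]-\mathbb EV\|^2\le2s^2I(\Theta;Z)\le2s^2\,\mathbb E\,\mathrm{KL}(\mathcal L(Z\mid\Theta)\,\|\,Q).$$
Here $I$ is mutual information. The first step is Pinsker's inequality for the posterior of $\Theta$.

**(F3)** A law $\mu$ with log-Sobolev constant $s$ satisfies $W_2^2(\nu,\mu)\le2s\,\mathrm{KL}(\nu\|\mu)$. An $m$-strongly convex potential gives $s\le1/m$ [11].

**Exact-gradient baseline.** Suppose $V\in C^2$, $mI\preceq\nabla^2V\preceq MI$ and $h\le1/M$. By [5, Theorem 1], the invariant law $\mu$ of $Y\mapsto Y-h\nabla V(Y)+\sqrt{2h}\,\xi$ and the law $\pi_V\propto e^{-V}$ satisfy
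$$W_2(\mu,\pi_V)\le6hM\sqrt{p/m}.\tag{1}$$

## 3 LMC-SPSA Algorithm

A *schedule* is a deterministic sequence of stepsizes $0<h_k\le2/(m+M)$, perturbation sizes $c_k>0$ and batch sizes $n_k\ge1$, for $0\le k<K$. Its budget is $\sum_kn_k$ pairs. Define
$$D_c(x,\Delta)=\frac{f(x+c\Delta)-f(x-c\Delta)}{2c}.$$
Starting from $X_0\sim\nu_0$, the algorithm iterates
$$X_{k+1}=X_k-\frac{h_k}{n_k}\sum_{i=1}^{n_k}\Big(D_{c_k}(X_k,\Delta^{ki})+\frac{\zeta_{ki}}{2c_k}\Big)\Delta^{ki}+\sqrt{2h_k}\,\xi_k,\tag{2}$$
where the $\Delta^{ki}$ and $\xi_k$ are fresh independent copies of $\Delta$ and $\xi$. It returns $X_K$, and we write $\nu_k=\mathcal L(X_k)$.

The case $n_k\equiv1$ is Algorithm 1 of [3]. All our upper bounds use this case, in which we drop the index $i$.

## 4 Wasserstein Bounds for a Fixed Stepsize

### 4.1 Notation and Assumptions

Fix $0<m<M$ and $M_3>0$. We choose the unit of length so that $m+M=2$, which makes the stepsize range $(0,1]$. Constants denoted by $C$, and those implicit in $\asymp$ and $\Theta$, depend only on $m,M,M_3$. We keep the labels of [3].

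**Assumptions A1–A2.** For all $x$, $\ mI\preceq\nabla^2f(x)\preceq MI$.

**Assumption A3.** We have $f\in C^3$ and $\|\nabla^3f(x)\|_{\rm op}\le M_3$ for all $x$.

**Assumption A5.** Given the past and the current perturbation, each noise difference has mean zero and second moment at most $2\delta^2$.

**Assumption B$_q$** ($q\ge2$). The noise differences are mutually independent, and independent of $X_0$, the perturbations and the Gaussian innovations. Each has mean zero and satisfies $\mathbb E|\zeta|^q\le\delta^q$.

*Remark.* B$_q$ implies A5. In [3], A5 also requires the noise to be conditionally independent of $\xi_k$. Our results hold with or without that requirement. We do not use Assumption A4 of [3], which is $\sup_k\|\nabla f(X_k)\|_{L_2}\le M_1$.

The optimal worst-case error is
$$\mathcal E_{\rm A5}(N)=\inf_{\text{schedules of budget}\le N}\ \sup\ W_2(\nu_K,\pi).$$
The supremum runs over $f$ satisfying A1–A3, noise satisfying A5, and initial laws with $W_2(\nu_0,\pi)\le\sqrt p$. Define $\mathcal E_q(N)$ in the same way with B$_q$.

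For $2\le q\le3$ and $N\ge1$, put
$$\ell(N)=1+\frac{\log N}{p},\qquad
\Phi_q(N)=\frac pN+\frac{\delta}{\sqrt N}+\left(\frac{\delta^q}{N^{q-1}\,\ell(N)^{q/2-1}}\right)^{2/(q+4)}.\tag{3}$$

### 4.2 Bias and Variance of the SPSA Estimate

Assume A1–A3 throughout this section. For fixed $c$, define
$$f_c(x)=\mathbb Ef(x+c\Delta),\qquad b(x)=\mathbb E[D_c(x,\Delta)\Delta],\qquad\sigma(x)=\|\nabla f(x)\|+2Mc\sqrt p .$$
The function $f_c$ also satisfies A1–A2. Let $\pi_c\propto e^{-f_c}$.

For fixed $x$ and each $j$, write $D=D_c(x,\Delta)=\bar D_j+g_j\Delta_j$, where $\bar D_j$ and $g_j$ depend only on $\Delta_{-j}$. Then $b=\mathbb Eg$, where $g=(g_1,\dots,g_p)$.

**Lemma 1 (The SPSA difference).** *For every $x$,*
$$\|b(x)-\nabla f_c(x)\|\le\tfrac13M_3c^2\sqrt p,\qquad\|g\|\le\sigma,\qquad\mathbb ED^2\le\sigma^2,\qquad\mathbb ED^4\le17\sigma^4 .$$

*Proof.* Put $A_j(\Delta)=\frac1{2c}\int_{-c}^c\partial_jf(x+c\Delta_{-j}+se_j)\,ds$. Then $g_j=\frac12(A_j(\Delta)+A_j(-\Delta))$, so $b_j=\mathbb EA_j$. Replacing the integral by the trapezoid rule changes $A_j$ by at most $M_3c^2/3$ and changes its expectation to $\partial_jf_c(x)$. This proves the first bound.

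The second bound follows from $|A_j(\Delta)-\partial_jf(x+c\Delta)|\le Mc$ and A2.

Since $D$ is odd in $\Delta$, it has mean zero. The Efron–Stein inequality gives $\mathbb ED^2\le\mathbb E\|g\|^2\le\sigma^2$. Applied to $D^2$, with $|\bar D_j|\le|D|+\sigma$, it gives
$$\operatorname{Var}(D^2)\le\mathbb E\sum_j(2\bar D_jg_j)^2\le4\sigma^2\,\mathbb E(|D|+\sigma)^2\le16\sigma^4.\qquad\square$$

The upper bounds use A3 only here, and only through $|\partial_j^3f|\le M_3$.

A pointwise Taylor bound on $\nabla f_c-\nabla f$ has order $c^2p$. The next lemma gains a factor $\sqrt p$ by comparing the two measures directly. Its second step is the $H^{-1}$ duality argument used, for example, in [12].

**Lemma 2 (Smoothing bias).** *With $\kappa=M/m$, we have $W_2(\pi_c,\pi)\le2\kappa c^2\sqrt{Mp}$.*

*Proof.* By mollification we may assume that $f$ is smooth. Let $\psi=f_c-f$, which is bounded. For $s\in[0,1]$, let $V=f+s\psi$, and let $X$ have density $\omega\propto e^{-V}$. The potential $V$ satisfies A1–A2.

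*Step 1: integration by parts in the signs.* We have $\nabla\psi(x)=\int_0^c\mathbb E[\nabla^2f(x+t\Delta)\Delta]\,dt$. Fix $t$ and a smooth compactly supported vector field $w$. Put $H=\nabla^2f(X+t\Delta)$ and
$$a_j=\min_{0\le u\le2t}\frac{\omega(X+u\Delta_je_j)}{\omega(X)}\in(0,1].$$
We split
$$\mathbb E\langle w(X),H\Delta\rangle=\sum_j\mathbb E[a_j\Delta_j\langle w(X),He_j\rangle]+\mathbb E\Big\langle w(X),H\sum_j(1-a_j)\Delta_je_j\Big\rangle.\tag{4}$$

Consider the involution $(x,\Delta)\mapsto(x+2t\Delta_je_j,\ \Delta-2\Delta_je_j)$. It preserves $H$ and the weight $a_j\omega$, and it reverses $\Delta_j$. Hence the $j$th summand in (4) equals
$$\tfrac12\,\mathbb E\big[a_j\Delta_j\langle w(X)-w(X+2t\Delta_je_j),He_j\rangle\big].$$
Write the difference of $w$ as an integral along the segment, and use $a_j\omega(x)\le\omega(x+u\Delta_je_j)$. The summand is then at most $Mt\,\mathbb E\|\partial_jw(X)\|$ in absolute value. The sum is at most $Mt\sqrt p\,\|\nabla w(X)\|_{L_2}$.

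For the last term in (4), the inequality $1-a\le2(1-\sqrt a)$ gives
$$\sqrt{\omega(x)}\,(1-a_j)\le2\int_0^{2t}|\partial_j\sqrt\omega\,(x+u\Delta_je_j)|\,du .$$
Thus $\mathbb E(1-a_j)^2\le4t^2\,\mathbb E(\partial_jV)^2=4t^2\,\mathbb E\,\partial_j^2V\le4Mt^2$. Since $\|H\|_{\rm op}\le M$, that term is at most $2Mt\sqrt{Mp}\,\|w(X)\|_{L_2}$ in absolute value. Integrating in $t$ yields
$$|\mathbb E\langle w,\nabla\psi\rangle|\le\tfrac12Mc^2\sqrt p\,\big(\|\nabla w\|_{L_2}+2\sqrt M\|w\|_{L_2}\big).\tag{5}$$

*Step 2: duality.* Let $\mathcal Au=\operatorname{tr}\nabla^2u-\langle\nabla V,\nabla u\rangle$. For $u\in C_c^\infty$, Bochner's identity gives
$$\|\mathcal Au\|_{L_2}^2\ge\|\nabla^2u\|_{L_2}^2+m\|\nabla u\|_{L_2}^2 .$$
Taking $w=\nabla u$ in (5) and applying Cauchy–Schwarz, we get
$$|\mathbb E[\psi\,\mathcal Au]|\le\tfrac12Mc^2\sqrt{p(1+4\kappa)}\,\|\mathcal Au\|_{L_2}.$$
The operator $\mathcal A$ is essentially self-adjoint on $C_c^\infty$, and its kernel consists of the constants [11]. The functions $\mathcal Au$ are therefore dense among the centered functions in $L_2(\omega)$. It follows that $\operatorname{Var}_\omega\psi\le\frac54\kappa M^2c^4p$.

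*Step 3: interpolation.* Let $F(s)=\log\int e^{-f-s\psi}$, so that $F''(s)=\operatorname{Var}_\omega\psi$. Then
$$\mathrm{KL}(\pi_c\|\pi)=F'(1)-F(1)+F(0)=\int_0^1sF''(s)\,ds\le\tfrac58\kappa M^2c^4p .$$
The claim follows from (F3). $\square$

Next we absorb the fluctuation of $D\Delta$ into the Gaussian innovation. The measurement noise displaces the chain along the same vector $\Delta$, by an amount $r\Delta$. We keep this displacement on both sides of the comparison.

**Lemma 3 (Projection error).** *Fix $x$, $h>0$ and $r\in\mathbb R$, and let $U=hb-(hD+r)\Delta+\sqrt{2h}\,\xi$. Then*
$$W_2^2\big(\mathcal L(U),\,R_r*N(0,2hI)\big)\le Cph^2\sigma^2\min\{1,\ h\sigma^2+r^2/h\}.$$

*Proof.* Using the same $\Delta$ and $\xi$ on both sides costs $h^2\mathbb E\|D\Delta-b\|^2\le ph^2\sigma^2$.

For the other bound, put $z=r/\sqrt{2h}$ and
$$Z_u=z\Delta+\xi+u(D\Delta-b),\qquad0\le u\le\sqrt{h/2}.$$
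The endpoints, multiplied by $-\sqrt{2h}$, have the two laws in question. By (F1), it suffices to prove
$$\mathbb E\|\mathbb E[D\Delta-b\mid Z_u]\|^2\le Cp\sigma^2(u^2\sigma^2+z^2).\tag{6}$$

We have $D\Delta-b=(g-\mathbb Eg)+\sum_j\bar D_j\Delta_je_j$. For the first part, (F2) with $Q=N(-ub,I)$ gives
$$\mathbb E\|\mathbb E[g\mid Z_u]-\mathbb Eg\|^2\le\sigma^2\,\mathbb E\|(uD+z)\Delta\|^2\le p\sigma^2(u^2\sigma^2+z^2).$$

For the second part, condition on $\Delta_{-j}$. Then $Z_u$ is a constant plus $\Delta_jy_j+\xi$, where
$$y_j=(u\bar D_j+z)e_j+ug_j\Delta_{-j}.$$
By (F2), the conditional second moment of $\mathbb E[\Delta_j\mid Z_u,\Delta_{-j}]$ is at most $\|y_j\|^2$. Put $D_*=|D|+\sigma$. Jensen's inequality and $\|g\|\le\sigma$ give
$$\sum_j\mathbb E\big(\mathbb E[\bar D_j\Delta_j\mid Z_u]\big)^2\le\sum_j\mathbb E\big[\bar D_j^2\|y_j\|^2\big]\le p\,\mathbb E\big[D_*^2(2u^2D_*^2+2z^2+u^2\sigma^2)\big].$$
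The moment bounds of Lemma 1 now imply (6). $\square$

### 4.3 Wasserstein Distance with Constant Stepsize

Let $\mu$ be the invariant law of exact-gradient LMC with potential $f_c$ and stepsize $h$. This law is smooth at unit scale, whereas one Gaussian innovation is smooth only at scale $\sqrt h$. We therefore use $\mu$ to absorb the measurement noise.

**Lemma 4 (The reference law).** *Let $h\le1/M$, $c\le1$ and $Y\sim\mu$.*

*(a) $W_2(\mu,\pi)\le C\sqrt p\,(h+c^2)$ and $\mathbb E\sigma(Y)^4\le Cp^2$.*

*(b) $W_2(\mu*R_r,\mu)\le C\sqrt p\,\min\{r^2,|r|\}$ for all $r$.*

*(c) If $\mu'$ is a mixture of translates of $\mu$ by vectors of length at most $s$, then $W_2((1-\theta)\mu+\theta\mu',\mu)\le C\theta e^{2Ms^2}$ for $\theta\in[0,1]$.*

*Proof.* (a) The first claim follows from (1) and Lemma 2.

The map $y\mapsto y-h\nabla f_c(y)$ is $(1-mh)$-Lipschitz and fixes the minimizer $y_*$ of $f_c$. For a random vector $T$ independent of $\xi$, expanding the fourth power gives
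$$(\mathbb E\|T+\sqrt{2h}\,\xi\|^4)^{1/2}\le(\mathbb E\|T\|^4)^{1/2}+2h(p+2).$$
Iterating from $y_*$, we obtain $(\mathbb E\|Y-y_*\|^4)^{1/2}\le2(p+2)/m$. The second claim follows from $\sigma(y)\le M\|y-y_*\|+3Mc\sqrt p$.

For (b) and (c), we first show that the translates $\mu_y=\mathcal L(Y+y)$ satisfy
$$\mathrm{KL}(\mu_y\|\mu)\le2M\|y\|^2,\qquad\chi^2(\mu_y\|\mu)\le e^{4M\|y\|^2}.\tag{7}$$
We use a shifting argument as in [13]. Let $(Y_k)$ be the stationary chain, and set $n=\lceil1/(hM)\rceil\le2/(hM)$. The process $Y_k+ky/n$, for $0\le k\le n$, starts with law $\mu$ and ends with law $\mu_y$. Its transitions are Gaussian with covariance $2hI$. From any given state, their means differ from those of the original chain by at most
$$a=\|y\|/n+hM\|y\|\le2hM\|y\|.$$
The two path laws therefore have KL divergence at most $na^2/(4h)$, and their likelihood ratio has second moment at most $e^{na^2/(2h)}$. Data processing gives (7).

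(b) Put $Z_u=Y+u\Delta$. Condition on $\Delta_{-j}$ and apply (F2) with $Q=\mu_{u\Delta_{-j}}$. By (7) and Jensen's inequality, $\mathbb E(\mathbb E[\Delta_j\mid Z_u])^2\le4Mu^2$. Hence (F1) gives the bound $r^2\sqrt{Mp}$. The bound $|r|\sqrt p$ is immediate.

(c) One LMC step changes a log-Sobolev constant $s_0$ to at most $(1-mh)^2s_0+2h$. As in [14], it follows that $\mu$ has constant at most $2/m$. By (7) and convexity, the mixture has $\chi^2$ divergence at most $\theta^2e^{4Ms^2}$ from $\mu$. Now use $\mathrm{KL}\le\chi^2$ and (F3). $\square$

**Lemma 5 (One-step bound).** *There is a constant $h_0\in(0,1/2]$, depending only on $m,M,M_3$, such that the following hold when $ph\le h_0$ and $c\le1$. Put $\gamma^2=1-mh/2$ and $v=h\delta^2/c^2$.*

*(a) Let $X\sim\nu$ have finite second moment, let $r$ be a constant, and let $\nu^+=\mathcal L\big(X-(hD_c(X,\Delta)+r)\Delta+\sqrt{2h}\,\xi\big)$. Then*
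$$W_2^2(\nu^+,\mu*R_r)\le\gamma^2W_2^2(\nu,\mu)+Chp\,(c^4+p^2h^2+pr^2).$$

*(b) Under A5,*
$$W_2^2(\nu_{k+1},\mu)\le\gamma^2W_2^2(\nu_k,\mu)+Chp\,(c^4+p^2h^2+v).$$

*Proof.* (a) Couple $X$ optimally with $Y\sim\mu$, and put $d=W_2(\nu,\mu)$. Given $X$, couple the vector $U$ of Lemma 3 optimally with $U'\sim R_r*N(0,2hI)$, conditionally independently of $Y$. This can be done measurably [15, Corollary 5.22]. Then $U'$ is independent of $(X,Y)$, and
$$X^+=X-hb(X)+U\sim\nu^+,\qquad Y^+=Y-h\nabla f_c(Y)+U'\sim\mu*R_r .$$
Since $\mathbb E[U-U'\mid X,Y]=0$, Lemma 1 and Young's inequality give
$$\begin{aligned}\mathbb E\|X^+-Y^+\|^2&\le\big((1-mh)d+Chc^2\sqrt p\big)^2+\mathbb E\|U-U'\|^2\\&\le(1-mh)d^2+Chpc^4+\mathbb E\|U-U'\|^2 .\end{aligned}$$

We have $\sigma(X)\le2\max\{M\|X-Y\|,\sigma(Y)\}$. In Lemma 3, use the first entry of the minimum when $M\|X-Y\|\ge\sigma(Y)$, and the second entry otherwise. Lemma 4(a) then yields
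$$\mathbb E\|U-U'\|^2\le Cph^2\,(d^2+hp^2+pr^2/h).$$
For small $h_0$, the term $Cph^2d^2$ is at most $mhd^2/2$. This proves (a).

(b) Form $U$ from $(X_k,\Delta^k,\xi_k)$ with $r=0$. Draw $Y$ given $X_k$, and $U'$ given $(X_k,U)$, according to the couplings above and with fresh randomness. With $r_k=h\zeta_k/(2c)$,
$$X_{k+1}=X_k-hb(X_k)+U-r_k\Delta^k .$$
By A5, the vector $U-U'-r_k\Delta^k$ is centered given $(X_k,Y)$. Its second moment is at most $2\mathbb E\|U-U'\|^2+phv$. The computation in (a) now applies. $\square$

**Theorem 1 (Finite-sample bound with constant stepsize).** *Assume A1–A3. Run (2) with $n_k\equiv1$, $h_k\equiv h\le h_0/p$ and $c_k\equiv c\le1$, and suppose $v=h\delta^2/c^2\le1$. Under B$_q$ with $2\le q\le3$,*
$$W_2(\nu_K,\pi)\le e^{-mhK/4}W_2(\nu_0,\pi)+C\sqrt p\left\{ph+c^2+v+\sqrt v\Big(\frac{hv}{\ell(1/h)}\Big)^{(q-2)/4}\right\}.\tag{8}$$
*Under A5, the same bound holds with $q=2$.*

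*Proof.* By Lemma 4(a), it suffices to prove (8) with $\mu$ in place of $\pi$. Iterating Lemma 5(b) proves the claim under A5. This also covers $q=2$ and $\delta=0$.

Now assume B$_q$ with $\beta=q/2-1\in(0,1/2]$ and $\delta>0$. Put $r_k=h\zeta_k/(2c)$ and $\lambda=v(hv)^\beta<1$. Then
$$\mathbb Er_k^2\le hv,\qquad\mathbb E|r_k|^q\le h\lambda .$$

*Step 1: splitting the noise.* Set
$$\tau=\lambda^{1/16},\qquad\Gamma^2=\frac{\log(1/\lambda)}{16Mp}.$$
Call $r$ *intermediate* if $\tau<|r|\le\Gamma$. This range may be empty. By Markov's inequality, $r_k$ is intermediate with probability $\theta_k\le h\lambda\tau^{-q}\le h\lambda^{3/4}\le1/2$.

Generate $r_k$ in two stages. First draw $r_k'$ from the law of $r_k$ conditioned on not being intermediate. Then, with probability $\theta_k$, replace it by an independent draw conditioned on being intermediate.

Condition on the whole sequence $(r_k')$, but not on the replacements. Let $d_k$ be the $W_2$ distance between the conditional law of $X_k$ and $\mu$. Convexity gives $W_2(\nu_K,\mu)\le\|d_K\|_{L_2}$.

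*Step 2: a conditional recursion.* Under this conditioning, $r_k$ is still independent of $X_k$. Apply Lemma 5(a) to each value of $r_k$ and mix. The conditional law of $X_{k+1}$ is then within $(\gamma^2d_k^2+B_k^2)^{1/2}$ of
$$(1-\theta_k)\,\mu*R_{r_k'}+\theta_k\mu',\qquad\text{where}\quad B_k^2=Chp\,\big(c^4+p^2h^2+p\,\mathbb E[r_k^2\mid r_k']\big).$$
Here $\mu'$ is a mixture of translates of $\mu$ by vectors of length at most $\Gamma\sqrt p$.

Replace $\mu*R_{r_k'}$ by $\mu$ using Lemma 4(b). Then apply Lemma 4(c), noting that $e^{2Mp\Gamma^2}=\lambda^{-1/8}$. With $s_k=\min\{r_k'^2,|r_k'|\}$, we obtain
$$d_{k+1}\le(\gamma^2d_k^2+B_k^2)^{1/2}+C\sqrt p\,s_k+Ch\lambda^{5/8}.$$
For $x,y\ge0$ we have $\sqrt{(x+y)^2+B^2}\le x+\sqrt{y^2+B^2}$. Writing $\gamma_k=\gamma^{K-1-k}$, so that $\sum_k\gamma_k\le4/(mh)$, induction gives
$$d_K\le\gamma^Kd_0+\Big(\sum_k\gamma_k^2B_k^2\Big)^{1/2}+C\sqrt p\sum_k\gamma_ks_k+C\lambda^{5/8}.\tag{9}$$

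*Step 3: averaging.* The second term of (9) has $L_2$ norm at most
$$C\sqrt p\,(c^4+p^2h^2+phv)^{1/2}\le C\sqrt p\,(c^2+ph+v).$$
The $s_k$ are independent, and $\mathbb Es_k\le2hv$. Treating $|r|\le\tau$ and $|r|>\Gamma$ separately, we find
$$\mathbb Es_k^2\le2h\lambda\big(\tau^{4-q}+\max\{1,\Gamma\}^{2-q}\big)\le Ch\lambda\,\ell(1/\lambda)^{-\beta}.$$
Bounding the $L_2$ norm by the mean plus the standard deviation gives
$$\Big\|\sum_k\gamma_ks_k\Big\|_{L_2}\le Cv+C\sqrt\lambda\,\ell(1/\lambda)^{-\beta/2}.$$
The last term also dominates $\lambda^{5/8}$, up to a constant.

Finally, $\lambda\le h^\beta$ implies $\ell(1/\lambda)\ge\beta\,\ell(1/h)$. Since $\beta^{-\beta}\le2$, substituting these bounds in (9) proves (8). $\square$

## 5 Convergence under Shrinking Schedules

Halving the stepsize in stages removes the logarithmic cost of forgetting the initial law.

**Theorem 2 (Upper bound on the rate).** *Assume A1–A3, $W_2(\nu_0,\pi)\le\sqrt p$, and B$_q$ with $2\le q\le3$. There is one schedule with $n_k\equiv1$, depending only on $p,\delta,q,m,M,M_3$, such that*
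$$W_2(\nu_N,\pi)\le C\sqrt p\,\min\{1,\Phi_q(N)\}\qquad\text{for all }N\ge1.$$
*Under A5, the same holds with $q=2$.*

*Proof.* Write $\Phi=\Phi_q$. This function decreases to zero and has $\Phi(1)\ge1$. Since $\ell(2T)\le2\ell(T)$, it also satisfies $\Phi(2T)\ge\Phi(T)/2$.

Suppose $\Phi(T)\le h_0$, and take $h=1/T$ and $c^2=\Phi(T)$. By (3), $ph\le\Phi(T)$ and $v=\delta^2/(T\Phi(T))\le\Phi(T)$. The square of the last term in the braces of (8) is
$$\frac{\delta^q}{T^{q-1}\ell(T)^{q/2-1}}\,\Phi(T)^{-q/2}\le\Phi(T)^2 .$$
Thus Theorem 1 applies, and the braces total at most $4\Phi(T)$.

Let $T_0$ be the least positive integer with $\Phi(T_0)\le h_0$, so that $\Phi(T_0)\ge h_0/2$. Put $T_i=2^iT_0$ and $A=\lceil6/m\rceil$. In stage $i\ge0$, perform $AT_i$ iterations with
$$h=1/T_i,\qquad c^2=\Phi(T_i).$$
Let $a_i\sqrt p$ be the error at the start of stage $i$. Then $a_0\le1$ and $a_{i+1}\le a_i/4+C\Phi(T_i)$. Hence
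$$\frac{a_{i+1}}{\Phi(T_{i+1})}\le\frac{a_i}{2\Phi(T_i)}+2C,$$
and these ratios stay bounded. By (8), the error is at most $C\sqrt p\,\Phi(T_i)$ throughout stage $i$. An iteration $N$ in that stage has $N\le2AT_i$, so $\Phi(T_i)\le C\min\{1,\Phi(N)\}$. $\square$

## 6 Lower Bounds and Oracle Complexity

### 6.1 Lower Bounds for Arbitrary Schedules

A varying schedule might make the errors from different iterations cancel. We prevent this with a target on which discretization, perturbation and noise all move the mean in the same direction. Define $\varphi$ by
$$\varphi'(t)=\frac{1+m}2\,t+a\sqrt{1+t^2},\qquad a=\min\Big\{\frac{1-m}2,\,M_3\Big\}.$$
Then $m\le\varphi''\le1$ and $0<\varphi'''\le M_3$. We use three test problems, each satisfying A1–A3 and $W_2(\nu_0,\pi)\le\sqrt p$:

- **(T1)** $f(x)=\|x\|^2/2$ and $\nu_0=N(\mathbf 1,I)$;
- **(T2)** $f(x)=\|x\|^2/2$ and $\nu_0=\pi$;
- **(T3)** $f(x)=\sum_j\varphi(x_j)$ and $\nu_0=\pi$.

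**Lemma 6 (Necessary conditions for accuracy).** *There are positive constants $\eta_0$ and $C_2$, depending only on $m,M,M_3$, with the following property. Let the noise differences be i.i.d. copies of a centered $\zeta\in L_2$, independent of everything else. Suppose a schedule of budget at most $N$ has error at most $\eta\sqrt p$ on (T1)–(T3), where $0<\eta\le\eta_0$. Then, with $\ell=\ell(N)$,*
$$\eta\ge\frac p{768N},\qquad\eta^2\ge\frac{\mathbb E\zeta^2}{C_2N},\qquad\eta^2\ge N\ell\;\mathbb P\big(|\zeta|\ge C_2N\sqrt{\ell\eta}\big).\tag{10}$$

*Proof.* Take $\eta_0\le1/96$, and put $w_k=\prod_{k<j<K}(1-h_j)\ge0$.

*Step 1: a final time window.* On (T1), $\mathbb EX_K=w_{-1}\mathbf 1$, so $w_{-1}\le\eta$. Since $w_{-1}\ge1-\sum_kh_k$, this forces $\sum_kh_k\ge1/4$. Let $J$ be the shortest terminal block of indices with $\sum_Jh_k\ge1/4$. Then $w_k\ge3/4$ for $k\in J$.

*Step 2: second moments.* On (T2), $D_c(x,\Delta)=\langle x,\Delta\rangle$. Put $S_k=\mathbb E\|X_k\|^2/p$ and $t_k=1+(p-1)/n_k\ge\max\{1,p/n_k\}$. Expanding (2) gives
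$$S_{k+1}-1=(1-2h_k+t_kh_k^2)(S_k-1)+t_kh_k^2+\frac{h_k^2\,\mathbb E\zeta^2}{4n_kc_k^2}.$$
The multiplier is at least $(1-h_k)^2$. Also, $S_0=1$ and $S_K\le(1+\eta)^2\le1+3\eta$. Therefore
$$\sum_{k\in J}\Big(t_kh_k^2+\frac{h_k^2\,\mathbb E\zeta^2}{4n_kc_k^2}\Big)\le6\eta.\tag{11}$$
In particular, $h_k\le1/4$ on $J$, and so $\sum_Jh_k\le1/2$.

*Step 3: the perturbation bias cannot cancel.* On (T3), let $x_k$ be the first coordinate of $X_k$, and let $Y$ have density proportional to $e^{-\varphi}$. Define
$$E_c(t)=\frac1{2c}\int_{-c}^c\big(\varphi'(t+s)-\varphi'(t)\big)\,ds .$$
Since $\varphi'$ is convex, $E_c$ is nonnegative and nondecreasing in $c$. By separability,
$$\mathbb E[x_{k+1}\mid X_k,\xi_k]=x_k-h_k\varphi'(x_k)-h_kE_{c_k}(x_k)+\sqrt{2h_k}\,\xi_{k,1}.\tag{12}$$

With an independent $G\sim N(0,1)$, define backward in time
$$u_K(t)=t,\qquad u_k(t)=\mathbb E\,u_{k+1}\big(t-h_k\varphi'(t)+\sqrt{2h_k}\,G\big).$$
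The map $t\mapsto t-h_k\varphi'(t)$ is concave, with derivative in $[1-h_k,1]$. By induction, $u_k$ is concave, has a bounded continuous second derivative, and satisfies $w_{k-1}\le u_k'\le1$. Jensen's inequality and (12) give
$$\mathbb Eu_{k+1}(x_{k+1})\le\mathbb Eu_k(x_k)-h_kw_k\,\mathbb EE_{c_k}(x_k).\tag{13}$$

The discretization error has the same sign. Let $Y_s=Y-s\varphi'(Y)+\sqrt{2s}\,G$ and $u=u_{k+1}$. Integration by parts, first in $G$ and then in $Y$, gives
$$\frac d{ds}\mathbb Eu(Y_s)=\mathbb E\big[u''(Y_s)-\varphi'(Y)u'(Y_s)\big]=s\,\mathbb E\big[\varphi''(Y)u''(Y_s)\big]\le0 .$$
Thus $\mathbb Eu_k(Y)\le\mathbb Eu_{k+1}(Y)$, and consequently $\mathbb Eu_0(x_0)\le\mathbb EY$.

The coordinates of $X_K$ are identically distributed, so $W_2(\mathcal L(x_K),\mathcal L(Y))\le\eta$. Summing (13) now yields
$$\sum_{k\in J}h_k\,\mathbb EE_{c_k}(x_k)\le\tfrac43(\mathbb EY-\mathbb Ex_K)\le\tfrac43\eta.\tag{14}$$

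*Step 4: the perturbations must be small.* By (12) and $|\varphi'(t)|\le a+|t|$,
$$\mathbb E|x_{k+1}|\ge(1-h_k)\mathbb E|x_k|-h_ka-h_k\mathbb EE_{c_k}(x_k).$$
Iterate from any $k\in J$, using (14) and $\sum_Jh_k\le1/2$. This gives $\frac12\mathbb E|x_k|-1\le\mathbb E|x_K|\le\mathbb E|Y|+1$. Hence $x_k$ lies in a fixed bounded interval with probability at least $1/2$.

Taylor's formula and monotonicity in $c$ give
$$E_c(t)\ge\tfrac16\min\{c^2,1\}\min_{|s|\le1}\varphi'''(t+s).$$
So (14) implies $\sum_Jh_k\min\{c_k^2,1\}\le C_1\eta$ for a constant $C_1$.

Decrease $\eta_0$ so that $\bar c^2:=16C_1\eta\le1$, and set
$$J_1=\{k\in J:\ c_k\le\bar c,\ \ h_k/n_k\ge1/(16N)\}.$$
The indices in $J$ that violate the first condition have total stepsize at most $1/16$. The same holds for the second condition, because $\sum_kn_k\le N$. Therefore
$$\sum_{k\in J_1}h_k\ge\frac18,\qquad\sum_{k\in J_1}\frac{h_k^2}{n_k}\ge\frac1{128N}.\tag{15}$$
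Substituting in (11) gives $p+\mathbb E\zeta^2/(4\bar c^2)\le768N\eta$. This proves the first two inequalities in (10).

*Step 5: one large measurement error.* Return to (T2). Put
$$\Lambda=7\sqrt{p\ell},\qquad\Psi(x)=(\|x\|-\Lambda)_+ .$$
Since $\eta\ge1/(768N)$, we have $\Lambda\ge\sqrt p+\sqrt{2\log(2/\eta^2)}$. Gaussian concentration then gives $\mathbb E_\pi\Psi^2\le\eta^2$. As $\Psi$ is 1-Lipschitz,
$$\mathbb E\Psi(X_K)^2\le4\eta^2p.\tag{16}$$

Let $\Gamma_0=4\Lambda/\sqrt p=28\sqrt\ell$ and $L=32N\Gamma_0\bar c$. Set
$$\theta=\min\{\mathbb P(|\zeta|\ge L),\ 1/(2N)\}.$$
Mark a pair $(k,i)$ with $k\in J_1$ when $|\zeta_{ki}|\ge L$. If necessary, thin the marks with independent coins so that each has probability $\theta$. The events "$(k,i)$ is the only marked pair" are disjoint, and each has probability at least $\theta/2$.

On such an event, $r=h_k\zeta_{ki}/(2n_kc_k)$ satisfies $|r|\ge16N\Gamma_0h_k/n_k\ge\Gamma_0$. Condition on all the noise, the marks and $\Delta^{ki}$. The recursion is linear, and $X_0$ and the other perturbations are centered. So the conditional mean of $X_K$ is $-w_kr\Delta^{ki}$. By convexity, the conditional expectation of $\Psi(X_K)^2$ is at least
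$$\big(\tfrac34|r|\sqrt p-\Lambda\big)^2\ge pr^2/4 .$$
Summing over the pairs and using (15),
$$\mathbb E\Psi(X_K)^2\ge\frac\theta2\sum_{k\in J_1}n_k\,\frac p4\Big(\frac{16N\Gamma_0h_k}{n_k}\Big)^2\ge\frac{\theta pN\Gamma_0^2}4 .$$
Together with (16), this gives $\theta N\ell\le\eta^2<1/2$. Hence $\theta<1/(2N)$, which means $\theta=\mathbb P(|\zeta|\ge L)$. Since $L$ is a constant multiple of $N\sqrt{\ell\eta}$, the third inequality follows for large $C_2$. $\square$

**Theorem 3 (Exact worst-case rate).** *For all $p\ge1$, $N\ge1$ and $\delta\ge0$,*
$$\mathcal E_{\rm A5}(N)\asymp\sqrt p\,\min\Big\{1,\ \frac pN+\Big(\frac{\delta^2}N\Big)^{1/3}\Big\},$$
$$\mathcal E_q(N)\asymp\sqrt p\,\min\{1,\Phi_q(N)\}\qquad(2\le q\le3),$$
$$\mathcal E_q(N)\asymp\sqrt p\,\min\Big\{1,\ \frac pN+\frac\delta{\sqrt N}\Big\}\qquad(q\ge3).$$
*The constants depend only on $m<M$ and $M_3$. Each order is attained with batch size one.*

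*Proof.* Suppose a schedule has worst-case error at most $\eta\sqrt p$ under B$_q$, where $0<\eta\le\eta_0$. (If there is no such $\eta$, the lower bounds are immediate.) Lemma 6 with $\zeta=\pm\delta$ gives
$$\eta\ge C^{-1}\big(p/N+\delta/\sqrt N\big).\tag{17}$$

Next, put $L=C_2N\sqrt{\ell\eta}$. Let $\zeta$ be symmetric, with $|\zeta|=L$ with probability $\min\{1,(\delta/L)^q\}$ and $\zeta=0$ otherwise. This law satisfies B$_q$. The third inequality in (10) forces that probability to be less than one, and then gives
$$\eta^{2+q/2}\ge C_2^{-q}\,\delta^qN^{1-q}\ell^{1-q/2}.$$
Together with (17) and Theorem 2, this proves the second display.

The first display follows from the case $q=2$, because B$_2$ implies A5 and Theorem 2 covers A5.

For $q\ge3$, the lower bound is (17). For the upper bound, B$_q$ implies B$_3$, and the last term of $\Phi_3(N)$ is at most
$$(\delta/\sqrt N)^{6/7}N^{-1/7}\le\delta/\sqrt N+1/N.\qquad\square$$

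The noise law in this proof depends on $N$. A single law already rules out every exponent larger than $1/3$.

**Corollary 1 (A fixed noise law).** *Let the noise differences be i.i.d. and symmetric, independent of everything else, with $\mathbb P(|\zeta|\ge z)=(z\log z)^{-2}$ for $z\ge e$. This law has finite variance. For every $p$ and $N\ge2$, every schedule of budget at most $N$ has error at least*
$$C^{-1}\sqrt p\,N^{-1/3}(\log N)^{-2/3}$$
*on one of (T1)–(T3).*

*Proof.* We may assume that the three errors are at most $\eta\sqrt p$ with $0<\eta\le\eta_0$. Enlarging $C_2$ preserves (10). The first inequality there lets us assume $L=C_2N\sqrt{\ell\eta}\ge e$. We also have $\log L\le C\log N$. The third inequality then gives $\eta^3\ge1/(CN\log^2N)$. $\square$

### 6.2 Oracle Complexity and Comparison with Li and Spall

Let $\epsilon$ be at most a sufficiently small constant times $\sqrt p$. Inverting Theorem 3 gives the number of function evaluations that LMC-SPSA needs for worst-case accuracy $\epsilon$.

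| Noise | Upper bound in [3], for $\epsilon<1$ | Exact order |
|---|---|---|
| Perfectly paired ($\delta=0$) | $\widetilde O\big(p(1+M_1^2)/\epsilon^2\big)$ | $p^{3/2}/\epsilon$ |
| A5 or B$_2$ | $\widetilde O\big(p(1+M_1^2)/\epsilon^2+\delta^2p^3/\epsilon^3\big)$ | $p^{3/2}/\epsilon+\delta^2p^{3/2}/\epsilon^3$ |
| B$_q$, $q\ge3$ | same as for A5 | $p^{3/2}/\epsilon+\delta^2p/\epsilon^2$ |

**The role of A4.** In [3], the first term is simplified to $\widetilde O(p/\epsilon^2)$ by assuming that $M_1$ is bounded uniformly in $p$. That assumption cannot hold for an accurate chain in high dimension. Indeed, $\mathbb E_\pi\|\nabla f\|^2=\mathbb E_\pi\operatorname{tr}\nabla^2f\ge mp$, so $W_2(\nu_K,\pi)\le1$ implies $M_1\ge\sqrt{mp}-M$. The first row of the table shows that no other analysis can recover linear dependence on $p$ at fixed $\epsilon$.

**The threshold $8/3$.** Fix $p$ and $\delta>0$. The last term of (3) has order
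$$N^{-2(q-1)/(q+4)}(\log N)^{-(q-2)/(q+4)},$$
which is $O(N^{-1/2})$ exactly when $q\ge8/3$. Further moments do not improve the rate. The second inequality in (10) applies to every centered i.i.d. noise law with finite positive variance, including Gaussian noise.

## 7 Conclusion

For fixed convexity and smoothness constants, we determined the worst-case $W_2$ error of LMC-SPSA over deterministic schedules with $h_k\le2/(m+M)$. Under A5, the exponent $1/3$ of Li and Spall is optimal. The dimension factor in their rate improves from $p$ to $\sqrt p$, and no further. The slow exponent is caused by rare large measurement errors, and it rises to $1/2$ for independent noise with $8/3$ bounded moments.

Li and Spall asked when several perturbations per iteration repay their cost. Measured by worst-case $W_2$ error at a fixed budget, they gain at most a constant factor.

**Future work.** We have not optimized the dependence on $M/m$. The improved rates for $q>2$ use independent noise, and we do not know whether conditional moment bounds suffice. Clipping, control variates and data-dependent schedules fall outside our lower bound, so they remain possible ways to improve the algorithm.
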